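# Work Capacity of Cascaded Channels with Memory: Nothing Replaces Subadditivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The environment of an agent often consists of stages, each of which processes the output of the one before. A thermodynamic account of such environments should relate the work available from the whole to the work available from its parts. Fiderer, Barth, Smith, and Briegel introduced the work capacity of a channel with memory and stated that it is subadditive under cascade. In this work, we show that this statement is false and that no other inequality can take its place. Over any alphabet of size $q$, two channels of work capacity exactly zero can form a cascade whose work capacity is arbitrarily close to the maximum, $\log_2 q$. More generally, the work capacities of any finite list of cascades can be assigned arbitrary values in $[0,\log_2 q)$. Every infinite sequence bounded away from $0$ and $\log_2q$ is exactly the sequence of work capacities of the $n$-fold cascades of one finite-state channel, and rational transition probabilities suffice if and only if the sequence is lower semicomputable. For channels that reset periodically, zero work capacity is equivalent to causality under time reversal and is preserved by cascades. Even this remnant of subadditivity has no approximate version.

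## I. Introduction

An agent that exchanges symbols with its environment can convert regularities in those symbols into work. This is well understood when the symbols arrive on a tape [2, 3]. It is also well understood for memoryless channels, where one number gives both the extractable work and the cost of implementation [4, 5]. Memory complicates the picture. It opens new routes to work extraction [6], and it can force a device that responds online to dissipate heat [7].

For classical percept–action loops, Fiderer, Barth, Smith, and Briegel [1] defined the *work capacity* $C^{\mathrm{work}}$, the best long-run work rate of an agent with finite memory. Their first theorem lists three general properties. Work capacity exists, it lies between $0$ and $\log_2 q$, and it obeys

$$
C^{\mathrm{work}}(\mathtt{env}_2\circ\mathtt{env}_1)\le C^{\mathrm{work}}(\mathtt{env}_1)+C^{\mathrm{work}}(\mathtt{env}_2). \tag{1}
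$$

They illustrate Eq. (1) by plotting the work capacity of $n$ cascaded copies of a channel against $n$ [1, Fig. 6].

This raises two questions. What do the work capacities of the parts determine about the whole? And which curves can appear in such a plot?

Our main result is that the parts determine essentially nothing. One can prescribe the work capacity of every cascade of $k$ channels, for all lengths and orders at once, subject only to restrictions near the two ends of the allowed interval. In particular, Eq. (1) fails by an amount arbitrarily close to the largest possible one. We know of no earlier counterexample.

The mechanism comes from the central observation of Ref. [1], that an agent loses work by remembering its actions. We build one channel that rewards whoever can recall past inputs on demand. The reward just offsets the loss from remembering, so the channel is worthless to an agent. A second channel remembers its own outputs but offers no work. Placed in front of the first, it does the remembering on the agent's behalf.

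Several ideas are borrowed from other fields:

- Superactivation, and capacity that appears only after arbitrarily many uses, are known for quantum channels used in parallel [8, 9].
- Testing storage by a random challenge is standard in cryptography [10].
- Elkouss and Pérez-García turned the acceptance probability of a finite automaton into a communication capacity [11].
- Our automaton checks computations with the equality test of Freivalds [12], as applied by Condon and Lipton [13]. Dimitrijevs and Yakaryılmaz combined that test with a coin whose bias encodes an arbitrary set [14].

Our main new ingredient is a thermodynamic constraint that forces a cascade to report its own composition truthfully, although the agent is free to simulate additional channels.

Section II recalls the framework. Section III states the main results, and Sec. IV describes what remains of subadditivity. Section V gives a binary counterexample to Eq. (1) that can be checked by hand, and locates the gap in the proof of Ref. [1]. Section VI lists open questions. Full proofs are in the Supplemental Material.

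## II. Framework

We use the setting of Ref. [1]. Actions $A_t$ and percepts $S_t$ take values in $\mathcal A=\{0,\dots,q-1\}$, where $q\ge2$ and $t\in\mathbb N_0$ counts rounds. We write $x_{i:j}=(x_i,\dots,x_{j-1})$. Logarithms are to base 2, and work is measured in units of $k_{\mathrm B}T\ln2$. By *noise* we mean a fresh uniformly distributed symbol, independent of everything that precedes it.

**Definition 1.** An **environment model** consists of a finite set of hidden states, a distribution of the initial state $Z_0$, and a transition matrix $\phi(s_t,z_{t+1}|a_t,z_t)$. Its input–output behavior is an **environment channel**. The channel is **rational** if it has a model in which all probabilities are rational. An **agent model** consists of a finite set of memory states, a distribution of $(M_0,A_0)$, and a transition matrix $\theta(a_{t+1},m_{t+1}|s_t,m_t)$.

**Definition 2.** Let $\Delta_t=H(A_t|M_t)-H(S_t|M_t)$. The **work rate** of an agent model in an environment is

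$$
W=\langle\Delta_t\rangle_t=\lim_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\Delta_t . \tag{2}
$$

The **work capacity** $C^{\mathrm{work}}(\mathtt{env})$ is the supremum of $W$ over all agent models.

The limit exists because $(M_t,A_t,Z_t)$ is a finite Markov chain [1].

In the **cascade** $\mathtt{env}_2\circ\mathtt{env}_1$, each output of $\mathtt{env}_1$ is the input of $\mathtt{env}_2$ in the same round. The two channels have separate hidden states and independent randomness. Let $\Sigma=\{1,\dots,k\}$, and let $\Sigma^+$ be the set of nonempty words over $\Sigma$. For $w=w_1\cdots w_n$ we write

$$
\mathtt{env}_w=\mathtt{env}_{w_n}\circ\dots\circ\mathtt{env}_{w_1},
$$

where repeated letters stand for independent copies. For $k=1$ we write $\mathtt{env}^n$.

**Definition 3.** The **capacity profile** of $\mathtt{env}_1,\dots,\mathtt{env}_k$ is the function $w\mapsto C^{\mathrm{work}}(\mathtt{env}_w)$ on $\Sigma^+$.

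## III. Work capacity of cascades

### A. Arbitrary profiles

Recall that a set of words is *regular* if a finite automaton recognizes it. Finite sets, including the empty set, are regular, and so are their complements.

**Theorem 1.** *Let $q\ge2$, $k\ge1$, and $\varepsilon>0$. Let*

$$
c:\Sigma^+\to\{0\}\cup[\varepsilon,\log q-\varepsilon]
$$

*be any function whose zero set is regular. Then there are environment channels $\mathtt{env}_1,\dots,\mathtt{env}_k$ over $\mathcal A$ such that*

$$
C^{\mathrm{work}}(\mathtt{env}_w)=c(w)\qquad\text{for every }w\in\Sigma^+ . \tag{3}
$$

*Once $q$, $k$, $\varepsilon$, and the zero set are fixed, the models depend on $c$ only through the bias of a single coin.*

See Sec. D of the Supplemental Material for the proof. The equality is exact, and the nonzero values of $c$ need not follow any pattern.

**Corollary 1.** *The following hold over every alphabet.*

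1. *(Finite tables) Any assignment of values in $[0,\log q)$ to finitely many distinct words extends to a capacity profile.*
2. *(Superactivation) For every $N\ge2$ and $x\in(0,\log q)$, there is a channel with $C^{\mathrm{work}}(\mathtt{env}^N)=x$ and $C^{\mathrm{work}}(\mathtt{env}^n)=0$ for all $n\neq N$.*
3. *(Arbitrary curves) Every sequence $(c_n)_{n\ge1}$ in a compact subset of $(0,\log q)$ equals $\big(C^{\mathrm{work}}(\mathtt{env}^n)\big)_{n\ge1}$ for some channel.*

For the first two statements, set $c=0$ on all remaining words. For the third, the zero set is empty.

The first statement rules out every repair of Eq. (1). Suppose that a continuous function $\Psi$ of the work capacities of $r$ distinct cascades is nonnegative for all channels over $\mathcal A$. Then $\Psi\ge0$ on the whole cube $[0,\log q]^r$. Thus the inequality says nothing beyond $0\le C^{\mathrm{work}}\le\log q$.

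The proof of Theorem 1 has three ingredients.

First, each copy in the cascade can be told to act as a *prover*, which remembers its outputs, or as a *verifier*, which rewards remembering. An agent that plays either role itself gains nothing. Positive work requires the first copy to be the prover and the last copy to be the only verifier.

Second, every copy writes its own letter into a control stream. It does so reversibly, so the writing yields no work. The prover removes any letters supplied by the agent. The verifier therefore reads exactly the word $w$.

Third, the verifier starts to pay only after a randomized examination of this stream. The examination is designed so that the supremum of the pass probability is proportional to $c(w)$.

### B. Rational channels

A coin with real bias can store infinitely much information. Without such a coin, exactly one further condition appears. A function $c$ is **lower semicomputable** if an algorithm can enumerate all pairs $(w,x)$ with $x$ rational and $x<c(w)$.

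**Theorem 2.** *A function $c$ as in Theorem 1 is the capacity profile of rational channels if and only if it is lower semicomputable.*

In particular, the work capacities of rational channels are exactly the lower semicomputable numbers in $[0,\log q]$, where the value $\log q$ is attained by a channel with constant output. Characterizations of this kind are known for entropies of multidimensional shifts of finite type [15] and for capacities of Gaussian networks [16].

## IV. What remains of subadditivity

The channels behind Theorem 1 have absorbing hidden states, so one mistake by the agent has permanent consequences. We now consider channels for which this cannot happen.

**Definition 4.** An environment channel is **resetting** with period $N$ if it acts independently on consecutive blocks of $N$ rounds, with the same law $\nu(s_{0:N}|a_{0:N})$ on each block. It is **memoryless** if it is resetting with period 1. The block law is **reverse causal** if, for each $\tau=1,\dots,N$,

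$$
\sum_{a_{0:\tau}}\nu(s_{0:N}|a_{0:N})\quad\text{does not depend on }s_{0:\tau}. \tag{4}
$$

For $\tau=N$, Eq. (4) says that $\nu$ is doubly stochastic, so it can be read backwards as a channel from percepts to actions. The other conditions say that this backward channel is causal when the order of the rounds is reversed.

**Theorem 3.**

1. *Equation (1) holds if at least one of the two channels is memoryless.*
2. *A resetting channel has zero work capacity if and only if its block law is reverse causal. A cascade of resetting channels of zero work capacity has zero work capacity.*
3. *For every $q\geq 2$ and $\varepsilon>0$, there are rational resetting channels with*

$$
C^{\mathrm{work}}(\mathtt{env}_1)=0,\qquad C^{\mathrm{work}}(\mathtt{env}_2)\le\varepsilon,\qquad C^{\mathrm{work}}(\mathtt{env}_2\circ\mathtt{env}_1)\ge\log q-\varepsilon .
$$

See Sec. E of the Supplemental Material for the proof. The first statement covers the example plotted in Ref. [1]. The second shows that Theorem 1 cannot hold for resetting channels. The third shows that the nearly maximal violation of Eq. (1) does not depend on permanent memory.

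## V. Example

### A. Environments

Let $q=2$, and group the rounds into frames of four, numbered $0,1,2,3$. Both channels start alive. A channel that has died outputs noise forever.

**Prover ($\mathtt{env}_1$).** In rounds 0, 1, and 2 it outputs noise, and it stores the first two bits $X_0,X_1$. In round 3, on input $j$, it outputs $X_j$. It dies at the end of the frame unless its input in round 2 was $0$.

**Verifier ($\mathtt{env}_2$).** In rounds 0 and 1 it outputs $0$ and stores its inputs. In round 2 it outputs a noise bit $J$, the challenge. In round 3 it outputs noise. It dies at the end of the frame unless its input in round 3 equals its input in round $J$.

### B. Agent models

By Lemma A2 of the Supplemental Material, it suffices to bound the work rate in runs where no further death occurs. If the percepts come from a dead channel, then $H(S_t|M_t)=1$ and the work rate is at most zero. A verifier behind a dead prover cannot stay alive. The remaining cases are as follows.

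| Environment | Upper bounds on $H(A_t\mid M_t)$ | Lower bounds on $H(S_t\mid M_t)$ | Work per frame |
|---|---|---|---|
| Prover | $1,1,0,1$ | $1,1,1,0$ | $\le0$ |
| Verifier | $0,0,1,1$ | $0,0,1,1$ | $\le0$ |
| Cascade | $1,1,0,1$ | $0,0,1,1$ | $\le1$ |

The two zero action entropies in the second row are the essential entries. The agent must be ready to repeat either of its first two actions without error. Its later behavior depends on an action only through its memory. Each of these two actions is therefore a function of the memory.

The third row is attained by an agent whose memory is just a four-state clock. It plays two noise bits, then $0$, and then copies the percept $J$ into its next action. The prover supplies the correct answer. Hence

$$
C^{\mathrm{work}}(\mathtt{env}_1)=C^{\mathrm{work}}(\mathtt{env}_2)=0,\qquad C^{\mathrm{work}}(\mathtt{env}_2\circ\mathtt{env}_1)=\tfrac14 . \tag{5}
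$$

### C. The gap in the proof of subadditivity

The argument in Ref. [1, Sec. F.3] considers an agent that uses the two channels alternately. It splits the work rate into one term per channel and bounds each term by that channel's work capacity.

This last bound is not valid. The system facing $\mathtt{env}_2$ is the agent together with $\mathtt{env}_1$. Its memory includes the hidden state of $\mathtt{env}_1$, whereas the entropies in the split are conditioned on $M_t$ alone. In our example, each input of the verifier is uniform given $M_t$. The verifier's term is therefore $(4-2)/4=1/2$ per use, although its work capacity is zero. The other theorems of Ref. [1] do not rely on Eq. (1).

## VI. Discussion and Future Directions

Work capacity measures what an agent can withdraw from a channel. It does not measure services, such as keeping records, that the channel performs at its own expense. A second channel can convert such a service into work. The second law is respected, since the environment bears the cost. What fails is the use of work capacity to account for an environment stage by stage.

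Several questions remain open.

- **The ends of the interval.** Theorem 1 does not cover nonregular zero sets, the value $\log q$, or nonzero values that accumulate at $0$ or $\log q$. We do not know which of these profiles occur.
- **Forgetful environments.** Does the time-reversal criterion of Theorem 3 extend to channels that forget their state exponentially fast without resetting?
- **Small memories.** Our nearly maximal violations use many hidden states. How large can the violation of Eq. (1) be for a given number of states?

## References

[1] L. J. Fiderer, P. C. Barth, I. D. Smith, and H. J. Briegel, *Information thermodynamics of agents: The work capacity of channels with memory*, arXiv:2504.06209.

[2] D. Mandal and C. Jarzynski, Proc. Natl. Acad. Sci. USA **109**, 11641 (2012).

[3] A. B. Boyd, D. Mandal, and J. P. Crutchfield, Phys. Rev. X **8**, 031036 (2018).

[4] M. Navascués and L. P. García-Pintos, Phys. Rev. Lett. **115**, 010405 (2015).

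[5] P. Faist, M. Berta, and F. Brandão, Phys. Rev. Lett. **122**, 200601 (2019).

[6] G. Zambon and G. Adesso, *Quantum processes as thermodynamic resources: The role of non-Markovianity*, arXiv:2411.05559.

[7] J. Thompson, P. M. Riechers, A. J. P. Garner, T. J. Elliott, and M. Gu, *Energetic advantages for quantum agents in online execution of complex strategies*, arXiv:2503.19896.

[8] G. Smith and J. Yard, Science **321**, 1812 (2008).

[9] T. Cubitt, D. Elkouss, W. Matthews, M. Ozols, D. Pérez-García, and S. Strelchuk, Nat. Commun. **6**, 6739 (2015).

[10] A. Juels and B. S. Kaliski Jr., *PORs: Proofs of retrievability for large files*, in Proc. ACM CCS (2007).

[11] D. Elkouss and D. Pérez-García, *Memory effects can make the transmission capability of a communication channel uncomputable*, arXiv:1601.06101.

[12] R. Freivalds, *Probabilistic two-way machines*, in Proc. MFCS (1981).

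[13] A. Condon and R. J. Lipton, *On the complexity of space bounded interactive proofs*, in Proc. FOCS (1989), p. 462.

[14] M. Dimitrijevs and A. Yakaryılmaz, *Probabilistic verification of all languages*, arXiv:1807.04735.

[15] M. Hochman and T. Meyerovitch, Ann. Math. **171**, 2011 (2010).

[16] *The uncomputability of Gaussian network capacity*, arXiv:2612.51166.

[17] M. L. Minsky, *Computation: Finite and Infinite Machines* (Prentice-Hall, 1967).

[18] T. Sagawa and M. Ueda, Phys. Rev. Lett. **104**, 090602 (2010).

---

# Supplemental Material

Sections A to C provide the tools. Section D proves Theorems 1 and 2, and Sec. E proves Theorem 3.

## A. Three bounds on the work rate

A *run* consists of transition matrices for an agent and an environment, together with an arbitrary distribution of $U_0$, where $U_t=(M_t,A_t,Z_t)$.

We use one standard fact about finite Markov chains: there is an integer $\kappa\ge1$, depending only on the transition graph, such that the law of $U_{\kappa n}$ converges as $n\to\infty$ [1, Corollary B1]. The quantity

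$$
\Delta_t=H(M_tA_t)-H(M_tS_t)
$$

is a continuous function of the law of $U_t$. Hence every run has a work rate.

**Lemma A1 (Side information).** *Let $R$ be a function of $Z_{t_0}$, and let $\Delta_t^{(r)}$ denote $\Delta_t$ computed conditionally on $R=r$. For $t_1>t_0$,*

$$
\sum_{t=t_0}^{t_1-1}\Delta_t\le H(R)+\sum_r\Pr(R=r)\sum_{t=t_0}^{t_1-1}\Delta_t^{(r)} .
$$

*Proof.* We have

$$
\Delta_t-\sum_r\Pr(R=r)\Delta^{(r)}_t=I[R;M_tA_t]-I[R;M_tS_t].
$$

For $t\geq t_0$, data processing gives $I[R;M_{t+1}A_{t+1}]\le I[R;M_tS_t]$. The sum of the right-hand sides is therefore at most $I[R;M_{t_0}A_{t_0}]\le H(R)$. $\square$

A *mode* is a function $\mu$ of the hidden state whose value changes a bounded number of times along every trajectory. Let $\mu_\infty$ denote its final value.

**Lemma A2 (Final modes).** *Suppose that every run which starts in a fixed reachable hidden state $z$, and almost surely keeps the mode $\mu(z)$ forever, has work rate at most $b(\mu(z))$. Then every agent model satisfies $W\le\mathbb E\,b(\mu_\infty)$.*

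*Proof.* Start a new run from the limit law of $U_{\kappa n}$. Its law at time $t$ is the limit of the law of $U_{\kappa n+t}$. By continuity, it has the same work rate as the original run.

In the original run, the probabilities of a mode change at time $t$ are summable, so they tend to zero. The new run therefore almost surely never changes mode, and its mode is distributed as $\mu_\infty$. Its initial hidden state is reachable. Apply Lemma A1 to the new run with $t_0=0$ and $R=Z_0$, divide by $t_1$, and let $t_1\to\infty$. $\square$

**Lemma A3 (Doubly stochastic models).** *If $\phi$ is doubly stochastic as a matrix on pairs of a symbol and a hidden state, then every run has work rate at most zero.*

*Proof.* A doubly stochastic map does not decrease entropy. Applying this for each value of $M_t$ gives $H(M_tS_tZ_{t+1})\ge H(M_tA_tZ_t)$. Thus

$$
\Delta_t\le H(Z_{t+1}|M_tS_t)-H(Z_t|M_tA_t)\le H(Z_{t+1}|M_{t+1}A_{t+1})-H(Z_t|M_tA_t),
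$$

where the second step is data processing. The last expression telescopes, and its terms are bounded. $\square$

A cascade of doubly stochastic models is doubly stochastic, because its matrix is a product of doubly stochastic matrices.

## B. Provers and verifiers

Fix integers $\ell>g\ge0$ and set

$$
D=q^\ell,\qquad L=D+2\ell+g,\qquad v=\frac{D-g-1}{L}\log q . \tag{B1}
$$

For fixed $g$, we have $v\to\log q$ as $\ell\to\infty$.

A *frame* has $L$ rounds. In order, these are $D$ *data* rounds, $\ell$ *challenge* rounds, $\ell$ *echo* rounds, and $g$ *control* rounds. The data rounds are indexed by $\mathcal A^\ell$. The first $g+1$ challenge rounds are also called *toll* rounds. The last echo round is the *response* round.

We build channels as cascades of finite-state modules. Each module has a clock that counts rounds modulo $L$.

**Prover.** A prover is *live* or *dead*.

- A live prover outputs noise outside the response and control rounds. It stores its outputs $X_j$ of the data rounds until the end of the frame.
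- It reads its $\ell$ inputs in the echo rounds as an index $J'$, and outputs $X_{J'}$ in the response round. Its control outputs are specified in Sec. D.
- It dies at the end of the frame if any of its inputs in the toll rounds was nonzero.
- A dead prover outputs noise and has no state other than its clock.

**Verifier.** A verifier is *examining*, *paying*, or *dead*.

- A paying verifier outputs $0$ in the data rounds and noise in all other rounds. It stores its inputs of the data rounds.
- Its $\ell$ outputs in the challenge rounds form an index $J$. It dies at the end of the frame unless its input in the response round equals its input in data round $J$.
- An examining or dead verifier outputs only noise. The examination is specified in Sec. D.

Death is permanent. The example of Sec. V is the case $q=2$, $\ell=1$, $g=0$, with a verifier that pays from the start.

Let $\psi(e)=h_2(e)+e\log q$, where $h_2$ is the binary entropy. This function is concave on $[0,1]$, increasing on $[0,1/2]$, and zero at $0$.

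**Lemma B1.** *Let $F$ be the sum of $\Delta_t$ over one frame of a run.*

1. *If the toll actions are almost surely zero, and the percepts are noise outside the response and control rounds, then $F\le0$.*
2. *If the toll actions are almost surely zero, and the percepts are noise outside the data rounds, then $F\le Lv$.*
3. *Suppose that the percepts come from a verifier that is paying at the start of the frame and receives the agent's actions unchanged in the data and response rounds. If it dies at the end of the frame with probability $e$, then $F\le D\psi(e)$.*

*Proof.* In the first two cases, the terms $H(A_t|M_t)$ sum to at most $(L-g-1)\log q$. The terms $H(S_t|M_t)$ sum to at least $(L-g-1)\log q$ and $(L-D)\log q$, respectively.

In the third case, $\Delta_t\le0$ outside the data rounds. Let $t$ be data round $j$, and let $Y$ be the action in the response round. Every percept in the frame is either constant or noise. The event $J=j$ therefore has probability $1/D$ and is independent of $(M_t,A_t)$. For the same reason, conditionally on this event, $A_t\to M_t\to Y$ is a Markov chain. Fano's inequality gives

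$$
\Delta_t= H(A_t|M_t)=H(A_t|M_t,J=j)\le\psi(e_j),\qquad e_j=\Pr(Y\ne A_t\mid J=j).
$$

The mean of the $e_j$ is $e$, so concavity completes the proof. $\square$

## C. A finite automaton with prescribed odds

Let $\Gamma$ consist of the letters of $\Sigma$ and two further symbols. A string $u\in\Gamma^*$ *spells* $w$ if deleting the two further symbols leaves $w$.

An *examiner* is a probabilistic finite automaton that reads $u$ once, followed by an end marker. Only then does it announce *accept*, *reject*, or *undecided*. Let $\alpha(u)$ be the probability that it accepts, and let $\beta(u)$ be the probability that it accepts or rejects.

**Lemma C1.** *Let $\delta\in(0,1/2)$ be rational, and let $f:\Sigma^+\to\{0\}\cup[\delta,1-\delta]$ have a regular zero set. There is an examiner with $\beta(u)>0$ for all $u$ and*

$$
\sup_{u\text{ spells }w}\frac{\alpha(u)}{\beta(u)}=f(w)\qquad\text{for all }w\in\Sigma^+ . \tag{C1}
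$$

*Given $\delta$ and the zero set, it depends on $f$ only through the bias of one coin. If $f$ is lower semicomputable, there is also an examiner with rational probabilities that satisfies Eq. (C1).*

*Proof.* We identify a finite binary string $r$ with the number $0.r\in[0,1)$. Call a pair $(w,r)$ *true* if $(1-\delta)r<f(w)$.

*Step 1: Encoding the true pairs.* We construct a recursively enumerable set $E$ of triples $(w,r,d)$, with $d\in\mathbb N_0$, and a real number $\xi\ge0$, with two properties.

- (a) If $(w,r,d)\in E$ and $\operatorname{dist}(d\xi,4\mathbb Z)<1$, then $(w,r)$ is true.
- (b) If $(w,r)$ is true, then $\inf\{\operatorname{dist}(d\xi,4\mathbb Z):(w,r,d)\in E\}=0$.

If $f$ is lower semicomputable, we may take $\xi=0$ and $E=\{(w,r,0):(w,r)\text{ is true}\}$.

In general, fix a computable list $(w^{(j)},r^{(j)})_{j\ge1}$ in which every pair occurs infinitely often. Let $\chi_j=0$ if the $j$th pair is true, and let $\chi_j=2$ otherwise. Set

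$$
E=\{(w^{(j)},r^{(j)},4^{j^2}):j\ge1\},\qquad \xi=\sum_{j\ge1}\chi_j4^{-j^2}.
$$

Then $4^{j^2}\xi$ is the sum of a multiple of 4, the number $\chi_j$, and a nonnegative remainder of at most $2\sum_{i\ge2j+1}4^{-i}<16^{-j}$. This gives (a) and (b). Here $E$ does not depend on $f$.

*Step 2: Transcripts.* We use nondeterministic machines with finitely many counters. An instruction may test counters for zero, change them by one, and print a letter of $\Sigma$ or a binary digit. A decrement requires the counter to be nonzero.

Counter machines can semidecide every recursively enumerable set [17]. Hence there is a machine with the following property: $(w,r,d)\in E$ if and only if some computation starts with empty counters, prints the letters $w$ and the digits $r$, and halts with $d$ in the first counter. The machine guesses the triple, printing $w$ and $r$ as it goes, and then runs the semidecision procedure on a copy of the triple.

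A *transcript* lists configurations and instructions alternately, and ends with a unary block of some length $d'$. A configuration is a control state followed by the counter values in unary. Everything is written in a fixed-length code over the two symbols of $\Gamma\setminus\Sigma$. In addition, each printed letter appears as itself directly after its instruction.

A string is *well formed* if it has this format and meets the following conditions:

- The first configuration is initial, and the last one is the only halting one.
- Every instruction agrees with the adjacent control states, and the preceding configuration passes its tests.
- The number $d'$ is a multiple of 4.
- The word spelled is nonempty and lies outside the zero set of $f$.

A deterministic finite automaton can check all of this. The examiner runs this check in parallel with Step 3, and rejects with certainty if it fails. This proves Eq. (C1) when $f(w)=0$.

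A well-formed string determines $w$, $r$, and the final value $d$ of the first counter. For each step and each counter, form a pair $(x,y)$ of nonnegative integers. Here $x$ is the old value, plus one if the instruction increments the counter. Likewise, $y$ is the new value, plus one if the instruction decrements it. The string describes a genuine computation exactly when $x=y$ for all these pairs. We add one last pair, $(x,y)=(d\xi,d')$.

*Step 3: Testing the pairs.* We use the test of Refs. [12, 13], in the product form also used in Ref. [14], and allow one noninteger entry.

Let $\lambda=\delta^2/2$. To *test* an integer $x$, toss a coin of bias $\lambda$ once per unit of $x$, and succeed if all tosses show heads. To test $x=d\xi$, toss a coin of bias $\lambda^\xi$ once per unit of $d$. In both cases, the success probability is $\lambda^x$. The second coin is the only one that may be irrational.

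Experiment 0 tests both members of every pair once. Experiment 1 picks one member of each pair by an independent fair coin, and tests it twice. An experiment succeeds if all its tests succeed. At each position of the string, only boundedly many pairs have been started but not finished. Both experiments therefore need only finite memory. Their success probabilities are

$$
P_0=\prod_{(x,y)}\lambda^{x+y},\qquad P_1=\prod_{(x,y)}\frac{\lambda^{2x}+\lambda^{2y}}2 .
$$

Consequently,

$$
K:=\frac{P_1}{P_0}=\prod_{(x,y)}\cosh\big((x-y)\ln\lambda\big)\ge1 .
$$

If $|x-y|\ge1$ for some pair, then $K\ge1/(2\lambda)=\delta^{-2}$.

The examiner proceeds as follows:

- With probability $\delta$, it runs Experiment 1 and rejects on success.
- Otherwise, it runs Experiment 0. On success, it accepts with probability $r$ and rejects with probability $1-r$.
- If the chosen experiment fails, it is undecided.

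To sample a bit with mean $r$, the examiner tosses a fair coin at each printed digit and keeps the digit at the first heads. It keeps $0$ if there is no heads. We obtain $\beta(u)>0$ and

$$
\frac{\alpha(u)}{\beta(u)}=\frac{(1-\delta)\,r}{1-\delta+\delta K}. \tag{C2}
$$

*Step 4: The supremum.* Let $f(w)\ge\delta$, and let $u$ be a well-formed string that spells $w$. If some pair has $|x-y|\ge1$, the ratio in Eq. (C2) is at most $1/(\delta K)\le\delta\le f(w)$. Otherwise, the computation is genuine and $|d\xi-d'|<1$. By (a), the ratio is then at most $(1-\delta)r<f(w)$.

Conversely, let $(w,r)$ be true. By (b), there are genuine transcripts for this pair with $K$ arbitrarily close to 1. Their ratios approach $(1-\delta)r$. Since $0<f(w)\le1-\delta$, the supremum of $(1-\delta)r$ over true pairs $(w,r)$ is $f(w)$. $\square$

## D. Proofs of Theorems 1 and 2

### D.1 The channels

Choose $g$ with $q^g\ge k+5$. Then choose $\ell>g$ so large that $v\ge\log q-\varepsilon/2$. Let $\delta\in(0,1/2)$ be rational with $\delta\le\varepsilon/(2\log q)$. The function $f=c/v$ takes values in $\{0\}\cup[\delta,1-\delta]$. Fix an examiner for $f$ from Lemma C1.

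The $g$ control rounds of a frame carry one *control symbol* from $\mathcal A^g$. Distinct control symbols represent the elements of $\Gamma$, a blank $\square$, a separator $\#$, and an idle symbol. Any remaining control symbols are also regarded as idle. The modules handle control symbols as follows.

**Prover.** A live prover outputs the control symbol that it received in the previous frame, except that it replaces letters of $\Sigma$ by the idle symbol. In the first frame, it outputs the idle symbol.

**Stamper $j$**, for $j\in\Sigma$. This third kind of module copies its input outside the control rounds. It holds a bit, initially $0$, and a buffer, initially idle. In the control rounds, it exchanges the incoming control symbol with the buffer, digit by digit. At the end of the frame, it applies the permutation

$$
(0,\square)\leftrightarrow(1,j),\qquad(0,\#)\leftrightarrow(1,\#) \tag{D1}
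$$

to the bit and the buffer, leaving all other values fixed. Its transition matrix is a permutation matrix, and hence doubly stochastic.

**Verifier.** An examining verifier divides its control stream into *claims*, each ending with $\#$. It feeds the $\Gamma$-symbols of each claim to a fresh run of the examiner. At the separator, it rejects if the claim contained no blank, and otherwise follows the examiner's verdict. Acceptance makes it paying, and rejection makes it dead. If undecided, it goes on to the next claim.

The channel $\mathtt{env}_j$ begins with a *setup*.

1. In round 0, it becomes a *head* if its input is $1$. It outputs $0$ in any case.
2. Signal rounds and token rounds then alternate, starting with a signal round.
3. In a signal round, it copies its input. If that input is $0$, the setup ends.
4. In a token round, if it has no token and its input is $1$, it acquires a token and outputs $0$. Otherwise it copies its input.

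The first frame begins directly after the setup. From then on, $\mathtt{env}_j$ acts as the following cascade of modules:

$$
(\text{a live prover, if it is a head})\ \to\ \text{stamper }j\ \to\ (\text{an examining verifier, if it has no token}).
$$

This is a finite-state model. It depends on $c$ only through the examiner.

### D.2 Structure of a cascade

Fix $w=w_1\cdots w_n$. In $\mathtt{env}_w$, all copies end the setup together, so their clocks agree. Only the first copy can be a head. The copies with tokens form an initial segment, so if any copy contains a verifier, the last one does.

Call the outcome of the setup *proper* if the first copy is a head and exactly $n-1$ copies have tokens. The cascade is then

$$
\text{prover}\to\text{stamper }w_1\to\dots\to\text{stamper }w_n\to\text{verifier}.
$$

**Lemma D1.** *Assume a proper setup and a prover that stays live. As long as the agent's claims have more than $n$ blanks, each reaches the verifier with its first $n$ blanks replaced by $w_1,\dots,w_n$, and with no other letters. The first claim with at most $n$ blanks arrives without any blank. In particular, an accepted claim spells $w$.*

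*Proof.* The prover removes all letters. Suppose that a stamper starts a claim with bit $0$, and that all letters in this claim precede all blanks.

If the claim contains a blank, Eq. (D1) replaces the first blank by the stamper's letter, changes no other symbol, and returns the bit to $0$ at the separator. All letters still precede all blanks. If the claim contains no blank, it passes unchanged.

The first two assertions follow by induction over claims and stampers. The first claim without a blank ends the examination, if it has not ended already, and is not accepted. $\square$

### D.3 Upper bound

Let the mode record whether round 0 is over, whether the setup is over, which copies are heads or hold tokens, and the status of every prover and verifier. Each of these changes at most twice. Call the mode *productive* if the setup was proper, the prover is live, and the verifier is paying.

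Consider a run that starts in a fixed reachable state and almost surely keeps its mode. We show that its work rate is at most $v$ in the productive mode, and at most $0$ in every other mode. The following cases are exhaustive.

1. *The setup is not over.* Round 0 has passed and no token is acquired, so $S_t=A_t$. The work rate is zero.
2. *There is no verifier and no live prover.* The cascade consists of stampers and possibly a dead prover. It is doubly stochastic, so Lemma A3 applies.
3. *There is no verifier, and there is a live prover.* The prover stays live, so the toll actions are almost surely zero. The stampers change only control rounds. Lemma B1(1) applies to every complete frame.
4. *The last copy contains a verifier that is not paying.* All percepts are noise, so $\Delta_t\le0$.
5. *The last verifier is paying, and there is another verifier or a dead prover.* Its input in the response round is noise. It dies in each complete frame with probability $1-1/q$, so no such run exists.
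6. *The only verifier is paying, and there is no prover.* The actions of the data and response rounds reach it unchanged. Lemma B1(3) applies with $e=0$.
7. *The mode is productive.* Lemma B1(2) bounds the work rate by $v$.

By Lemma A2, every agent model satisfies

$$
W\le v\,\Pr(\mu_\infty\text{ is productive}). \tag{D2}
$$

Let $G_i$ be the event that the setup is proper and that the verifier, while still examining, reads a complete $i$th claim that contains a blank and spells $w$. On this event, let $u_i$ be the string of its $\Gamma$-symbols.

An examining verifier outputs only noise, and its verdict comes only at the end of a claim. The sequence of coins that the examiner uses for claim $i$ is therefore independent of $G_i$ and $u_i$. By Lemma D1 and Eq. (C1),

$$
\Pr(\mu_\infty\text{ is productive})\le\sum_i\mathbb E\big[\mathbf 1_{G_i}\alpha(u_i)\big]\le f(w)\sum_i\mathbb E\big[\mathbf 1_{G_i}\beta(u_i)\big]\le f(w).
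$$

The last step holds because at most one claim is ever accepted or rejected. Together with Eq. (D2), this gives $W\le vf(w)=c(w)$.

### D.4 Lower bound

Fix a string $u$ that spells $w$, and an integer $N\geq 1$. Consider the following agent.

It first produces a proper setup by playing $1$ in round 0 and handing out $n-1$ tokens. From the first frame on, it plays $0$ in the toll rounds. It also stores the percepts of the challenge rounds and plays them back in the echo rounds, deleting each digit from memory as it is played. Under these rules, the prover stays live and a paying verifier never dies.

In the control rounds, the agent sends $N$ copies of the claim obtained from $u$ by replacing every letter with $\square$ and appending $\square\#$. It then sends a lone $\#$, which forces a verdict. It waits $n+1$ frames for this symbol to arrive. By Lemma D1, the verifier is now paying with probability

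$$
\pi_N=\frac{\alpha(u)}{\beta(u)}\Big(1-\big(1-\beta(u)\big)^N\Big),
$$

and is dead otherwise.

From then on, all actions outside the toll and echo rounds are noise. The memory holds only the clock and the challenge digits not yet played. If the agent now sees a nonzero percept in a data round, it enters an absorbing memory state in which it plays only noise. This agent has finite memory.

If the verifier is dead, the agent is eventually absorbed with probability one. If the verifier is paying, the agent is never absorbed. In the limit law, the memory therefore distinguishes the two cases.

The absorbing state contributes no work. In the paying case, every action outside the toll rounds is uniform given the memory. The percepts are zero in the data rounds and noise elsewhere. Each frame yields

$$
(L-g-1)\log q-(L-D)\log q=Lv .
$$

Thus $W=\pi_Nv$. Letting $N\to\infty$ and taking the supremum over $u$ gives $C^{\mathrm{work}}(\mathtt{env}_w)\ge vf(w)=c(w)$. This proves Theorem 1. $\square$

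### D.5 Proof of Theorem 2

The number $v$ is positive and computable. If $c$ is lower semicomputable, so is $f=c/v$. The examiner, and with it every channel above, can then be chosen rational.

Conversely, fix rational channels and a word $w$. Fix also a memory size, and fix which of the agent's probabilities are positive. This determines the transition graph of $U_t$, the integer $\kappa$, and the recurrent classes of the chain $(U_{\kappa n})_n$.

The limit law of this chain is determined by the stationary laws of its recurrent classes and the probabilities of absorption into them. These solve nonsingular linear systems. Hence $W$ is continuous on the set of agents with the given pattern of positive probabilities. For a rational agent, $W$ can be computed to any precision from the agent and $w$.

Rational agents are dense within each pattern. Therefore $x<C^{\mathrm{work}}(\mathtt{env}_w)$ holds exactly when some rational agent has $W>x$. This condition is semidecidable in $(w,x)$. $\square$

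## E. Proof of Theorem 3

### E.1 One memoryless channel

Let $X_t$ be the symbol passed from $\mathtt{env}_1$ to $\mathtt{env}_2$. Then

$$
W=\big\langle H(A_t|M_t)-H(X_t|M_t)\big\rangle_t+\big\langle H(X_t|M_t)-H(S_t|M_t)\big\rangle_t .
$$

Suppose that $\mathtt{env}_1$ is memoryless. Conditioning on each value of $M_t$ bounds the first term by $\max_{p_A}[H(A)-H(X)]$. An agent with independent, identically distributed actions attains this value on $\mathtt{env}_1$, so it is at most $C^{\mathrm{work}}(\mathtt{env}_1)$.

The second term is the work rate on $\mathtt{env}_2$ of the agent that applies $\mathtt{env}_1$ to its own actions. That agent has the same memory $M_t$, so the term is at most $C^{\mathrm{work}}(\mathtt{env}_2)$.

If $\mathtt{env}_2$ is memoryless, exchange the roles of the two terms and let the agent apply $\mathtt{env}_2$ to its percepts. $\square$

### E.2 Resetting channels of zero work capacity

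Number the rounds of a block $0,\dots,N-1$, and let $F$ be the sum of $\Delta_t$ over the block.

*Reverse causality implies zero capacity.* We use a time-reversal argument of the kind behind the generalized Jarzynski equality [18]. Let $P_t$ and $Q_t$ be the laws of $(M_t,A_t)$ and $(M_t,S_t)$. The joint law on the block is

$$
P_0(m_0,a_0)\,\nu(s|a)\prod_{t=1}^{N-1}\theta(a_t,m_t|s_{t-1},m_{t-1}).
$$

Define reversed transitions by Bayes' rule,

$$
\tilde\theta_t(m_{t-1},s_{t-1}|m_t,a_t)=\frac{\theta(a_t,m_t|s_{t-1},m_{t-1})\,Q_{t-1}(m_{t-1},s_{t-1})}{P_t(m_t,a_t)} ,
$$

and choose an arbitrary distribution where the denominator vanishes. By Jensen's inequality,

$$
2^F\le\mathbb E\prod_{t=0}^{N-1}\frac{Q_t(M_t,S_t)}{P_t(M_t,A_t)}\le\sum_{m,a,s}\nu(s|a)\,Q_{N-1}(m_{N-1},s_{N-1})\prod_{t=1}^{N-1}\tilde\theta_t(m_{t-1},s_{t-1}|m_t,a_t).
$$

Perform the sums in the order $a_0$, $(m_0,s_0)$, $a_1$, $(m_1,s_1)$, and so on. When $a_t$ is summed, it occurs only in the partial sum of $\nu$. By Eq. (4), the result does not depend on $s_t$. The pair $(m_t,s_t)$ then occurs only in $\tilde\theta_{t+1}$, or in $Q_{N-1}$ at the last step, and that factor sums to 1. Finally, $\sum_a\nu(s|a)=1$. Hence $F\le0$ in every block.

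*Zero capacity implies reverse causality.* Suppose that Eq. (4) first fails at $\tau=i+1$. By minimality, $\sum_{a_{0:i+1}}\nu(s|a)$ does not depend on $s_{0:i}$. It must therefore depend on $s_i$, for some fixed values $a_t^*,s_t^*$ of the rounds $t>i$.

Let all actions be noise, and let $G$ be the event that $(A_t,S_t)=(a_t^*,s_t^*)$ for all $t>i$ in the block. Then

$$
\Pr(S_i=x,\ G)\quad\text{is not constant in }x . \tag{E1}
$$

Give the agent a clock and a register $R_t\in\mathcal A$, which never influences the actions. Within each block, the register is updated as follows:

- $R_{i+1}=S_i$ if $A_{i+1}=a^*_{i+1}$.
- For $t>i+1$, $R_t=R_{t-1}$ if $S_{t-1}=s_{t-1}^*$ and $A_t=a_t^*$.
- In all other cases, including $t\le i$, $R_t$ is noise.

Each update $(R_{t-1},S_{t-1})\mapsto(R_t,A_t)$ preserves the uniform law on $\mathcal A^2$. It is thus doubly stochastic and does not decrease entropy. Since $(R_0,A_0)$ is uniform, regrouping the terms of $F$ gives

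$$
F\ge2\log q-H(R_{N-1}S_{N-1}).
$$

It remains to show that $(R_{N-1},S_{N-1})$ is not uniform. For $i=N-1$, this follows directly from Eq. (E1). Otherwise, let $R^*=R_{N-1}$ if $S_{N-1}=s^*_{N-1}$, and let $R^*$ be noise if not. A uniform pair would make $R^*$ uniform. However,

$$
\Pr(R^*=x)=\Pr(S_i=x,\ G)+\frac{1-\Pr(G)}q
$$

is not constant in $x$. So $F$ has the same positive value in every block, and the work capacity is positive.

*Cascades.* Let two resetting channels have zero work capacity, and pass to a common period. By the criterion just proved, their block laws $\nu_1,\nu_2$ are reverse causal. The block law of the cascade satisfies

$$
\sum_{a_{0:\tau}}\sum_x\nu_2(s|x)\nu_1(x|a)=\sum_{x_{\tau:N}}\Big(\sum_{x_{0:\tau}}\nu_2(s|x)\Big)\Big(\sum_{a_{0:\tau}}\nu_1(x|a)\Big),
$$

because the last factor does not depend on $x_{0:\tau}$. The right-hand side does not depend on $s_{0:\tau}$. The cascade is therefore reverse causal and has zero work capacity. $\square$

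### E.3 A nearly maximal violation with resetting channels

Use the frames of Sec. B with $g=0$, and fix an integer $B\ge2$.

Let $\mathtt{env}_1$ be a prover that never dies and that adds its first input of the frame, $a_0$, to its response modulo $q$. It is resetting with period $L$. For given outputs and given other inputs, exactly one value of $a_0$ is consistent with the response. Hence $\sum_{a_0}\nu(s|a)=q^{-(L-1)}$ is constant. The block law is reverse causal, and $C^{\mathrm{work}}(\mathtt{env}_1)=0$.

Let $\mathtt{env}_2$ be a verifier that starts out paying and is restored to paying after every $B$ frames. It is resetting with period $BL$.

Fix an agent and a block. Let $\gamma_i$ be the probability that the verifier is paying at the start of frame $i$, and let $e_i$ be the conditional probability that it then fails the check in that frame. This happens at most once per block, so $\sum_i\gamma_ie_i\le1$.

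Apply Lemma A1 to frame $i$, with $R$ the status of the verifier at its start. A dead verifier yields no work, and Lemma B1(3) covers a paying one. The work in frame $i$ is therefore at most

$$
1+\gamma_iD\,\psi(e_i)\le1+D\,\psi(\gamma_ie_i),
$$

where we used concavity and $\psi(0)=0$. Averaging over the block, and using concavity and monotonicity on $[0,1/2]$, gives

$$
C^{\mathrm{work}}(\mathtt{env}_2)\le\frac1L+\psi\!\left(\frac1B\right).
$$

In the cascade, let the agent play $0$ in the first round of each frame, echo the challenge as in Sec. D.4, and play noise otherwise. The verifier never dies, and each frame yields $(L-1)\log q-(L-D)\log q$. Thus

$$
C^{\mathrm{work}}(\mathtt{env}_2\circ\mathtt{env}_1)\ge\frac{q^\ell-1}{q^\ell+2\ell}\log q .
$$

Both channels are rational. Taking $\ell$ and $B$ sufficiently large completes the proof. $\square$
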